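# Exact Exponents for Stochastic Shortest Path Problems with Recourse

Claude

*Autonomous unpublished manuscript*

Polychronopoulos and Tsitsiklis gave exponential-time dynamic programs for shortest path problems in which random arc costs are revealed during travel. We study how far these exact algorithms can be improved, for simple graphs with nonnegative costs, assuming the Strong Exponential Time Hypothesis. Suppose that the costs are independent and take at most $K$ values each. With $u$ uncertain arcs, the base of the running time $(K+1)^u$ cannot be lowered. With $m$ arcs in all, the base can be lowered to $K+o(1)$ when the average degree grows, but not below $K$. On directed networks with $n$ nodes, the best running time lies, up to lower-order factors, between $K^{n^2/4}$ and $(16K)^{n^2/4}$. On undirected networks, we prove the same upper bound and the lower bound $K^{n^2/5}$. For dependent costs with $R$ listed realizations, the base of the running time $2^R$ is optimal.

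## 1. INTRODUCTION

A vehicle has to cross a network with random arc costs, and it sees the cost of an arc only on reaching a node where that arc begins. Polychronopoulos and Tsitsiklis [13] studied two versions of this problem. In the R-SSPPR, the joint distribution is a list of $R$ realizations, and their algorithm takes $2^R$ steps, up to a polynomial factor. In the i-SSPPR, the costs are independent with at most $K$ values each, and their bound for $n$ nodes and $m$ arcs is $O((K+1)^m(nK^n+n^2))$. They also proved hardness results, as evidence that little improvement is possible.

Three lines of earlier work bear on the question of how much improvement is possible.

(a) The stochastic Canadian traveller problem [12] is the undirected version in which each arc is independently open or blocked. Its standard formulation has three states per uncertain arc: open, blocked, and unknown (see, e.g., [4]). Acyclic networks and certain networks of disjoint paths can be handled in polynomial time [11].

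(b) The R-SSPPR is NP-complete and the i-SSPPR is #P-hard [13]. Fried, Shimony, Benbassat, and Wenner [5] proved that the Canadian traveller problem is PSPACE-complete. This is the closest earlier result. Their reduction enlarges the instance polynomially, so it determines neither the base nor the order of the exponent.

(c) Lower bounds that are exponential in $n^2$ are known for few graph problems. Kowalik and Socała [9] excluded time $2^{o(n^2)}$ for list edge coloring under the Exponential Time Hypothesis, without determining the constant in the exponent.

Our results are collected below. Polynomial factors are omitted. The last column assumes the Strong Exponential Time Hypothesis and holds for all fixed $K\ge2$ and $0<\varepsilon<1$. Unless indicated otherwise, each row applies to directed networks and to undirected networks.

| Parameter | Attainable time | Unattainable time |
|---|---|---|
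| $u$ uncertain arcs | $(K+1)^u$, essentially [13] | $(K+1-\varepsilon)^u$ |
| $m$ arcs | $2^nK^m$ | $(K-\varepsilon)^m$ |
| $n$ nodes, directed | $(16K)^{n^2/4}(2K)^n$ | $(K-\varepsilon)^{n^2/4}$ |
| $n$ nodes, undirected | $(16K)^{n^2/4}(2K)^n$ | $(K-\varepsilon)^{n^2/5}$ |
| $R$ realizations | $2^R$ [13] | $(2-\varepsilon)^R$ |

The first row says that the state "unknown" is as expensive as a further cost value, although the network has at most $K^u$ realizations. In particular, the base in $3^u$ is optimal for the Canadian traveller problem. The third row says that, on complete directed networks and for large $K$, the bound of [13] can be reduced to roughly its fourth root and no further.

The lower bounds for the i-SSPPR come from a single construction. The vehicle first sees some arc costs, which represent an assignment to the variables of a constraint system. It is then offered one more observation for a small fee. We arrange that this observation is worthless exactly when the assignment satisfies every constraint. To make "unknown" act as a value, we also arrange that the rest of the cost-to-go is a quadratic function of the conditional means. Suitable fees then make the vehicle indifferent to which variables it sees, except for the prospect of a satisfying assignment.

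Several ingredients have precedents. Random shortcuts to the destination are used to steer the vehicle in the "baiting gadgets" of [5]. We analyze such shortcuts through reservation prices [14], amortized as in [8]. Variables are stored on the edges of a complete bipartite graph in [9]. Our quadratic cost is in the spirit of Brier's scoring rule [1].

Section 2 fixes the model, and Section 3 derives the upper bounds. Section 4 develops two tools, which Section 5 uses to prove the lower bounds for the i-SSPPR. Section 6 treats the R-SSPPR, and Section 7 describes the remaining gaps.

## 2. THE MODEL AND NOTATION

A network is a simple graph, directed or undirected, with $n$ nodes, $m$ arcs, and nonnegative rational random arc costs. The costs are drawn once and then stay fixed. A vehicle travels from $s$ to $t$. At each node, it learns the costs of the outgoing arcs, or of all incident arcs in the undirected case. A *policy* chooses each move from the observations made so far, and must reach $t$. The least expected cost is denoted by $C_{OPT}$. It is attained by a deterministic policy, and we consider only such policies.

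In the i-SSPPR, the costs are independent and each takes at most $K$ values, with given rational probabilities. An arc is *uncertain* if its cost is not constant, and $u$ is the number of uncertain arcs. In the R-SSPPR, we are given $R$ cost vectors and their probabilities. The notation $O^*$ hides factors polynomial in the length of the input.

Unless stated otherwise, our lower bounds rest on the following hypothesis [6].

**Assumption (SETH).** *For every $\delta>0$, there is a $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in time $O^*(2^{(1-\delta)\nu})$.*

## 3. DYNAMIC PROGRAMMING ALGORITHMS FOR THE i-SSPPR

A state of the algorithm of [13] consists of the current node and, for each arc, its cost or the mark "unknown." Only uncertain arcs need to be recorded, and the arcs at a node can be revealed one at a time. If the current node has an unknown arc, the value of the state is an average over at most $K$ states with one more known arc. Otherwise, it is found by a shortest path computation that ends at $t$ or at a node with an unknown arc. This takes time $O^*((K+1)^u)$.

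Suppose that the arcs at each node are revealed in a fixed order. The set of known arcs in a reachable state is then determined by the visited nodes, the current node, and a counter. Hence, only $O^*(2^nK^m)$ states are needed.

A further saving comes from forgetting arcs. Consider a state $(\mathcal V,v,\mathcal W)$, where $\mathcal V$ is the set of visited nodes, $t\notin\mathcal V$, and $v\in\mathcal V$ is the current node. The set $\mathcal W$ consists of some of the arcs visible from $\mathcal V$, together with their costs. The other arcs visible from $\mathcal V$ are regarded as deleted. For $i\in\mathcal V$ and $y\notin\mathcal V$, let $d(i,y)$ be the length of a shortest path in $\mathcal W$ from $i$ to $y$ whose nodes, other than $y$, lie in $\mathcal V$. The optimal cost-to-go satisfies

$$V(\mathcal V,v,\mathcal W)=\min_{y\notin\mathcal V}\big\{d(v,y)+E[V(\mathcal V\cup\{y\},y,\mathcal W\cup\mathcal W_y)]\big\}.\tag{1}$$

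Here, $\mathcal W_y$ consists of the arcs visible from $y$ but not from $\mathcal V$, and the expectation is zero when $y=t$.

For each $y\notin\mathcal V$, choose a tree of paths that realize the finite distances $d(i,y)$, and delete from $\mathcal W$ every arc outside these trees. (This is the elementary construction of a distance preserver; see [2].) At most $|\mathcal V|(n-|\mathcal V|)\le n^2/4$ arcs remain.

The deletion does not change $V$. Clearly, it cannot decrease $V$. Conversely, nothing more can be learned at the nodes of $\mathcal V$. Thus, when a policy is at a node $i\in\mathcal V$, or is about to enter one, the next node $y\notin\mathcal V$ on its route is already determined. It can follow the tree path from $i$ to $y$ at no greater cost. In an undirected network, the arc by which it enters $i$ from some $y'\notin\mathcal V$ may also have been deleted. That arc is replaced by the reverse of the tree path from $i$ to $y'$.

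We can therefore perform the deletion after every step of (1). This leaves at most $n2^n2^mK^{n^2/4}$ states, each of which is evaluated in time $O^*(K^n)$. Since $2^m\le16^{n^2/4}$, we have proved the following:

**Theorem 1.** *For directed and undirected networks, the i-SSPPR can be solved within each of the time bounds $O^*((K+1)^u)$, $O^*(2^nK^m)$, and $O^*((16K)^{n^2/4}(2K)^n)$.*

## 4. ITINERARIES AND MEMORIES

### 4.1. Itineraries

An *itinerary problem* consists of a network $G$ with independent costs, mutually reachable nodes $z_0,\dots,z_r$, integers $1\le q<r$ and $\beta\ge2$, and a price $\theta\ge0$. The nodes $z_j$ need not be distinct.

The vehicle starts at $z_0$ and observes arcs as usual. Its $j$th *leg* is any walk from $z_{j-1}$ to $z_j$, and the cost of this leg is multiplied by the *weight* $\beta^{r-j}$. At the end of leg $q$, the vehicle may *quit*, paying $\theta$ in place of the remaining legs. Let $C_{IT}$ be the least expected total cost.

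**Lemma 1.** *An itinerary problem can be converted in polynomial time into an instance of the i-SSPPR such that $C_{OPT}=V_1+\beta^{1-r}C_{IT}$, where $V_1$ is an explicit number. The conversion adds $r$ nodes and at most $3r$ arcs, each with at most two cost values. It applies to both directed and undirected networks.*

*Proof.* Let $\lambda=1/\beta$, and let $\Gamma_0$ be the sum of the largest costs of the arcs of $G$. Define

$$d_j=8^{r-j}(r\Gamma_0+1),\qquad g=4d_1,\qquad g_j=g-d_j,\qquad M_j=\frac{1-\lambda}{1+\lambda}\,g_j.$$

Let $V_r=g_r$ and $V_j=(1-\lambda)g_j+\lambda V_{j+1}$. Then, $d_1\le M_j\le g$ and $g_j\le V_j\le g_r$.

Let $s=z_0$. Add a node $t$ and an arc $(z_r,t)$ of cost $g_r$. For $1\le j<r$, add a node $t_j$, joined to $z_j$ in both directions at cost $M_j$, and an arc $(t_j,t)$. This last arc is free with probability $1-\lambda$. Otherwise, it costs $2g$ if $j\ne q$, and $M_q+V_{q+1}+\theta\lambda^{r-1-q}$ if $j=q$.

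We may assume that the vehicle takes a free arc to $t$ whenever it sees one, and that it revisits a node $t_j$ only to continue to $t$. Say that a vehicle in $G$ is in *phase $j$* if the added nodes that it has visited are exactly $t_1,\dots,t_{j-1}$. We claim that, in phase $j$, an optimal policy next leaves $G$ for $t_j$, or by the arc $(z_r,t)$ if $j=r$. Starting from any $z_i$, doing so in this phase and in all later phases costs at most $V_j+r\Gamma_0$ in expectation.

Consider a vehicle that is about to leave $G$ in some other way. A first visit to $t_i$ costs $M_i$, and with conditional probability $\lambda$ the next arc costs at least another $M_i$. These payments have expectation $(1+\lambda)M_i=(1-\lambda)g_i$. We may thus replace them by a charge of $g_i$, levied when $(t_i,t)$ is found to be free. After this replacement, the rest of the trip costs at least

- $g_i$, if it ends by a free arc $(t_i,t)$, in which case $i\ge j$;
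- $g_r$, if it ends by $(z_r,t)$;
- $V_{q+1}$, if it ends by the costly arc $(t_q,t)$ on a first visit, in which case $q\ge j$;
- $g$, in every other case, since $2g-M_i\ge g$ and $2M_q+V_{q+1}\ge g$.

If $j=r$, the cost is at least $g>V_r+r\Gamma_0$. If $j<r$, the charge $g_j$ occurs with probability at most $\lambda(1-\lambda)$, and all the other bounds are at least $g_{j+1}$. The expected cost is then at least $g-d_{j+1}-\lambda(1-\lambda)d_j$. Since $V_j\le g-(1-\lambda)d_j$, this exceeds $V_j$ by at least

$$(1-\lambda)^2d_j-d_{j+1}\ge d_{j+1}>r\Gamma_0.$$

This proves the claim. Also, the vehicle never pays $2g$ at $t_j$, since returning to $G$ costs at most $M_j+V_{j+1}+r\Gamma_0<2g$.

The policies that remain are those of the itinerary problem, interrupted at the first free arc to $t$. Quitting corresponds to taking the costly arc $(t_q,t)$. Independently of $G$, there is no interruption before leg $j$ with probability $\lambda^{j-1}=\beta^{1-r}\beta^{r-j}$. The added arcs contribute $V_1$ in expectation, and a decision to quit contributes a further $\lambda^q\theta\lambda^{r-1-q}=\beta^{1-r}\theta$. ■

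### 4.2. Memories

Fix $K\ge2$, and let

$$\Omega=\{-1,-2,\dots,-(K-1),\,K(K-1)/2\},\qquad b=2K^2+1,\qquad\kappa=2bK^2.$$

The set $\Omega$ consists of $K$ nonzero integers with sum zero. Let $X_1,\dots,X_N$ be independent and uniform on $\Omega$, with variance $\sigma^2$. Let $D\ge\kappa$ be an integer.

A *memory* is a network with one uncertain arc for each $X_e$. It has a set $I$ of *entries* and a set $J$ of *exits*, each of size $O(\sqrt N)$, and two distinguished nodes $v_{\rm in}$ and $v_{\rm out}$. We require the following properties.

**(M1)** For each $(i,j)\in I\times J$, one fixed path from $i$ to $j$ is shortest under every realization. Its cost is $\ell_{ij}+F_{ij}(X)$, where $\ell_{ij}$ is a constant and $F_{ij}$ is a linear form in at most two variables, with coefficients in $\{1,b\}$. Every $e$ has an *address* $(i,j)$ such that $F_{ij}(x)$ determines $x_e$, for $x\in(\Omega\cup\{0\})^N$.

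**(M2)** Certain paths of constant cost from $v_{\rm in}$ to $v_{\rm out}$ are called *scans*. Every other walk between these nodes costs at least $D$ more than the cheapest scan, under every realization. Scans avoid $J$. In an undirected memory, they also avoid $I$. In a directed memory, no arc leaves an exit.

Note that $|F_{ij}(x)|\le\kappa$. We use three memories. In each of them, every arc costs at least $D$, so it is enough to check (M2) for simple paths.

*The selective memory (directed or undirected).* Let $N=k^2$, take disjoint sets $I$ and $J$ of $k$ nodes, and let $W=5DN$. For each $e=(i,j)$, create a path $i,p_e,p'_e,j$ with arc costs $W$, $2D+X_e$, $W$. Number the pairs $e$ from 1 to $N$, and add nodes $v_{\rm in}=v_0,\dots,v_N=v_{\rm out}$. Add arcs $(v_{e-1},v_e)$, $(v_{e-1},p_e)$, and $(p_e,v_e)$, with costs $4D$, $2D$, and $2D+f_e$. The *fees* $f_e\ge0$ will be chosen later, with $\sum_ef_e\le1$.

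A scan goes from each $v_{e-1}$ to $v_e$ either directly or through $p_e$. In the latter case, it pays $f_e$ and sees $X_e$. Every other simple path from $v_0$ to $v_N$ uses an arc of cost $W$, which gives (M2). A path from $i$ to $j$ other than $i,p_e,p'_e,j$ uses either three arcs of cost $W$, or two such arcs and at least two scan arcs. This gives (M1), with $F_{ij}(x)=x_e$.

*The directed dense memory.* Let $N=k^2$, take disjoint sets $I$ and $J$ of $k$ nodes, and give each arc $e=(i,j)\in I\times J$ the cost $2D+X_e$. Add a directed path through all the entries, with arcs of cost $2D$. This path is the only scan, and it reveals all of $X$. Properties (M1) and (M2) are immediate. There are $2\sqrt N$ nodes and $N+O(\sqrt N)$ arcs.

*The undirected dense memory.* Let $I=J=\{-3k,\dots,3k\}$. Add a path $v_{-2k},\dots,v_{2k}$ with arcs of cost $W'=100Dk^2$, which will be the only scan. Let $W=10kW'$. Join $i$ to $v_l$ whenever $|l-i|\le3k$, at cost $W+D(2i-l)^2$ plus a random term. This term is a new variable $X_e$ if $2i<l$, is $b$ times a new variable if $2i>l$, and is zero if $2i=l$.

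The scan reveals all of $X$, and (M2) holds because the scan costs $4kW'$. For $i\ne j$, the path $i,v_l,j$ costs

$$2W+2D(i-j)^2+2D(l-i-j)^2$$

plus a random term of absolute value at most $D$. Let $l$ be the point of $[-2k,2k]$ nearest to $i+j$. Then, $v_l$ is adjacent to both $i$ and $j$. For example, if $i+j>2k$, then $i,j>-k$. Any other choice of $l$ increases the displayed quantity by at least $2D$. Paths with more arcs cost at least $2W+W'-D$, whereas the chosen path costs at most $2W+72Dk^2+D$. So the chosen path is always shortest. For $i=j$, we take the trivial path.

The variable on the arc $\{i,v_l\}$ has address $(i,l-i)$. The form at this address is $x_e+bx_{e'}$, which determines both of its variables. This proves (M1). Finally, $v_l$ has $6k+1-|l|$ neighbors in $I$, so $N=20k^2+O(k)$. There are $10k+2=\sqrt{5N}+O(1)$ nodes and $N+O(\sqrt N)$ arcs.

## 5. COMPLEXITY RESULTS FOR THE i-SSPPR

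Our lower bounds apply to the following recognition problem, and hence to the computation of $C_{OPT}$.

INSTANCE: A network with independent arc costs, each with at most $K$ values; nodes $s$ and $t$; a rational number $T$.

QUESTION: Is $C_{OPT}\le T$?

**Theorem 2.** *Assume SETH, and fix $K\ge2$ and $0<\varepsilon<1$. The above problem cannot be solved in time*

*(a) $O^*((K+1-\varepsilon)^u)$, on directed networks or on undirected networks;*

*(b) $O^*((K-\varepsilon)^m)$, on directed networks or on undirected networks;*

*(c) $O^*((K-\varepsilon)^{n^2/4})$, on directed networks;*

*(d) $O^*((K-\varepsilon)^{n^2/5})$, on undirected networks.*

The proof occupies the rest of this section.

### 5.1. Constraint Systems

A *$(Q,\eta,a)$-system* has $N$ variables over an alphabet of size $Q$ and at most $\eta N$ constraints. Each constraint is an arbitrary relation on a list of $a$ variables, with repetitions allowed. The next lemma is a routine consequence of SETH (compare [10]).

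**Lemma 2.** *Assume SETH. For all $Q\ge2$ and $0<\eta<1$, there is an $a$ such that satisfiability of $(Q,\eta,a)$-systems cannot be decided in time $O^*(Q^{(1-\eta)N})$.*

*Proof.* Suppose that there is such an algorithm for every $a$. By the sparsification lemma [7], a $k$-CNF formula with $\nu$ variables can be written, in time $O^*(2^{\eta\nu/4})$, as a disjunction of at most $2^{\eta\nu/4}$ such formulas with $O(\nu)$ clauses each.

Choose $d$ so that $d'=\lfloor d\log_2Q\rfloor$ satisfies $(1-\eta)d\log_2Q\le(1-\eta/2)d'$. Represent each group of $d'$ Boolean variables by $d$ new variables, through a surjection onto $\{0,1\}^{d'}$. Then, $N=d\lceil\nu/d'\rceil$, and each clause depends on at most $kd$ new variables. Conjoining the clauses in batches of constant size leaves at most $\eta N$ constraints of constant arity. The original formula is therefore decided in time $O^*(2^{(1-\eta/4)\nu})$ for every $k$, contrary to SETH. ■

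Fix one of the memories. Let $\Sigma=\Omega\cup\{0\}$ if it is selective, and $\Sigma=\Omega$ if it is dense. Consider a $(|\Sigma|,\eta,a)$-system over $\Sigma$ with at least one constraint. We may assume that $N$ is large and, after adding $O(\sqrt N)$ unused variables, that the memory has exactly $N$ variables. The following constants depend only on $K$ and $a$:

$$\beta=2\kappa+1,\qquad\omega_h=\beta^{2(a+2-h)}\quad(1\le h\le a+2),$$

$$H=\kappa\sum_{h=1}^a\omega_h,\qquad D=H+2,\qquad L=(2H+1)2^{2H+1}.$$

For an address vector $\alpha=(i_1,j_1,\dots,i_a,j_a)\in(I\times J)^a$, let

$$\Phi_\alpha(x)=\sum_{h=1}^a\omega_hF_{i_hj_h}(x).$$

This is an integer in $[-H,H]$. By the choice of $\beta$, it determines each $F_{i_hj_h}(x)$. For a constraint $C$, let $\alpha(C)$ list the addresses of its variables, and write $\Phi_C=\Phi_{\alpha(C)}$. By (M1), there is a set $\mathcal E_C\subseteq\{-H,\dots,H\}$ such that $x\in\Sigma^N$ violates $C$ exactly when $\Phi_C(x)\in\mathcal E_C$. This set is found by enumerating the values of at most $2a$ variables.

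Cut $\{1,\dots,L\}$ into blocks of $2H+1$ consecutive integers, one block for each subset $\mathcal E$ of $\{-H,\dots,H\}$. In the block of $\mathcal E$, call an integer *bad* if its offset from the center belongs to $\mathcal E$. Let $o_C$ be the center of the block of $\mathcal E_C$. Then,

$$x\text{ violates }C\iff o_C+\Phi_C(x)\text{ is bad}.\tag{2}$$

We also give each address vector a numerical code. Number the entries, and the exits, consecutively from 1. Let $\Gamma$ be one plus the sum of the largest costs of the memory arcs, without the fees. Let $\Lambda=a\Gamma+L+H+2$, and define

$$\Psi(\alpha)=\Lambda\omega_1\sum_{h=1}^a\big(i_hN^{2h-2}+j_hN^{2h-1}\big)+\sum_{h=1}^a\omega_h\ell_{i_hj_h}.$$

The first sum takes distinct integer values on distinct vectors, and the second lies in $[0,a\omega_1\Gamma]$. Hence,

$$|\Psi(\alpha)-\Psi(\alpha')|\ge L+H+2\qquad(\alpha\ne\alpha').\tag{3}$$

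Finally, let $Z=3(L+\max_\alpha\Psi(\alpha))$ and $\varphi=N^{-(2a+3)}/(8L)$.

### 5.2. The Network

We construct an itinerary problem. Arcs are described with directions, which are ignored if the memory is undirected. All random choices are independent. The network has three disjoint parts, together with a constant number of further nodes called *hubs*.

The first part is the memory.

The second part is the *table*, a complete bipartite graph from $\lceil\sqrt{\eta N}\rceil$ rows to equally many columns. Assign a constraint to each of its arcs so that every constraint is used. An arc with constraint $C$ costs

$$\big(Z-\Psi(\alpha(C))+o_C\big)/\omega_{a+1}.$$

The numerator lies between $2Z/3$ and $4Z/3$.

The third part is the *comparator*. It contains an arc $(w,w')$ of cost $2D-\xi$, where $\xi=\pm1/4$ with equal probabilities. For each bad $o\in\{1,\dots,L\}$, it has one node with *label* $o$ and *mass* $1/L$, joined to $w$ by an arc of cost $2D$. For every other $o$, it has two nodes with labels $o\pm1/4$ and masses $1/(2L)$, each joined to $w'$ by an arc of cost $4D$.

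The hubs come in pairs $(A,B)$. Any two hubs that do not form a pair are joined in both directions at cost $3S$, where $S$ is specified below. A *spoke* is an arc from a hub $A$ into one of the parts, or from a part to a hub $B$. It costs $2S$ plus a surcharge. A spoke with *price* $c$ is either *low*, with surcharge $c$, or *high*, with surcharge $c+Z$. The pairs are as follows.

1. For $1\le h\le a$, the hub $A_h$ has a spoke to each entry $i$, with price $\Lambda\omega_1iN^{2h-2}/\omega_h$. The hub $B_h$ has a spoke from each exit $j$, with price $\Lambda\omega_1jN^{2h-1}/\omega_h$. Each of these spokes is low with probability $1/N$.

2. The hub $A_{a+1}$ has a spoke to each row, and $B_{a+1}$ has a spoke from each column. Each has price zero and is low with probability $1/N$.

3. The hub $A_{a+2}$ has a spoke to each labeled node. For the label $\bar\rho$, the price is $L+1-\bar\rho$. The spoke is low with probability equal to the mass of $\bar\rho$ divided by the total mass of the labels not exceeding $\bar\rho$. The spoke $(w',B_{a+2})$ has no surcharge.

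4. The spokes $(A_{\rm scan},v_{\rm in})$ and $(v_{\rm out},B_{\rm scan})$ have no surcharge.

5. The spoke $(A_{\rm look},w)$ has no surcharge. The spoke $(w,B_{\rm look})$ has surcharge $\varphi/\omega_{\rm look}$, where $\omega_{\rm look}$ is the weight of the leg between these two hubs. There is also an arc $(A_{\rm look},B_{\rm look})$ of cost $4S$.

6. In the directed case only, we add a path with arcs of cost $Z$ through all the exits and then all the columns. Spokes without surcharge lead from $A_{\rm dir}$ to its first node, and from its last node to $B_{\rm dir}$.

Add up the largest values of all the surcharges and of all the costs of arcs not incident to hubs. Let $S$ be $D$ plus this sum, rounded up. The itinerary is

$$A_{\rm scan},B_{\rm scan},\ A_{\rm look},B_{\rm look},\ (A_{\rm dir},B_{\rm dir}),\ B_1,\dots,B_{a+2},\ A_2,\dots,A_{a+2},$$

$$A_1,B_1,\ A_2,B_2,\ \dots,\ A_{a+2},B_{a+2}.$$

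The vehicle may quit at $A_1$, at a price $\theta$ fixed below. After that point, the leg from $A_h$ to $B_h$ has weight $\omega_h$. The weight of the first leg is denoted by $\omega_{\rm scan}$.

### 5.3. The Routes of an Optimal Policy

We first identify the *standard routes* of each leg. Between hubs that do not form a pair, the standard route is the direct arc, and every other walk costs at least $S$ more. Between paired hubs, a walk that meets a hub on the way costs at least $6S$, whereas the routes listed below cost at most $5S-D$. It therefore suffices to compare walks with no intermediate hub.

- For the scan pair, the standard routes follow a scan.
- For the look pair, they are the direct arc and the path through $w$. We call the latter *looking*. It reveals $\xi$ and has weighted extra cost $\varphi$.
- For the pair in item 6, the standard route follows the added path. By (M2), there is no other candidate.
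- For $h\le a$, the standard route uses the cheapest spoke at $A_h$, the cheapest spoke at $B_h$, and the path of (M1) between them. It is shortest because spoke costs at each of these hubs differ by at least $\Lambda>\Gamma$, and the arcs of item 6 cost $Z>\Gamma$.
- For $h=a+1$, it is the cheapest route that consists of two spokes and one table arc, with ties broken by a fixed rule. It is shortest because any table arc is cheaper than three table arcs, and cheaper than $Z$.
- For $h=a+2$, it uses the low spoke with the largest label $\bar\rho$. Let $\rho=\bar\rho+\xi$ if $\bar\rho$ is a bad integer, and $\rho=\bar\rho$ otherwise. The route costs $4S+4D+L+1-\rho$. It is shortest because $\xi$ does not alter the order of the labels, and $Z>L$.

In the last case, a telescoping product shows that each label is selected with probability equal to its mass. Thus, $\rho$ is uniform on the $2L$ numbers $o\pm1/4$, $1\le o\le L$.

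Two facts follow from this list. First, on each leg before $A_1$, a standard route exceeds the shortest route by at most 1, and any other walk exceeds it by at least $D$. Second, the standard routes after $A_1$ are shortest under every realization and are determined by the spokes alone. A vehicle that has followed standard routes has seen every spoke by the time it reaches $A_1$.

Let $\alpha$ be the address vector selected by the standard routes after $A_1$, and let $C$ be the constraint of the selected table arc. Let $\chi$ be the sum of the leg weights of the high spokes that these routes use. Their total weighted cost is $\theta+\Delta$, where

$$\Delta=\gamma+\Phi_\alpha(X)-\rho,\qquad\gamma=\Psi(\alpha)-\Psi(\alpha(C))+o_C+Z\chi,\tag{4}$$

and

$$\theta=4S\sum_{h=1}^{a+2}\omega_h+3S\sum_{h=1}^{a+1}\frac{\omega_h}{\beta}+Z+4D+L+1.$$

We take this constant $\theta$ as the price of quitting.

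**Lemma 3.** *Some optimal policy follows standard routes on every leg.*

*Proof.* Suppose that a policy is about to depart from the standard routes for the first time, on a leg before $A_1$. Let it instead continue on standard routes, paying no further optional fees, and quit if and only if $\gamma-\bar\rho\ge0$.

Fix a realization. The change saves at least $D-1=H+1$ on the current leg and loses nothing on the later legs before $A_1$. From $A_1$ on, the old policy pays at least $\theta+\min\{0,\Delta\}$. The new policy pays at most $H+1/4$ more than this, because $|\Delta-(\gamma-\bar\rho)|\le H+1/4$. The change is therefore a strict improvement. After $A_1$, the standard routes are known to the vehicle and are shortest. ■

### 5.4. The Optimal Cost

By Lemma 3, three decisions remain: which scan to follow, whether to look, and whether to quit. Let $x_e=X_e$ if the scan reveals $X_e$, and $x_e=0$ otherwise. Then, $x\in\Sigma^N$, and $x$ is the conditional mean of $X$ after the scan.

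By (M2), the vehicle has seen no uncertain spoke when it decides whether to look. When it decides whether to quit, it knows $x$ and all the spokes. It knows nothing more about $X$, and it knows $\xi$ exactly if it has looked.

Suppose that it looks. By (4), its least expected cost from $A_1$ on, given $x$, is

$$U(x)=\theta+E\big[\min\{0,\gamma+\Phi_\alpha(x)-\rho\}\big],$$

where the expectation is over the spokes and $\xi$. If it does not look, the same formula holds with $\bar\rho$ in place of $\rho$. Both $\rho$ and $\bar\rho$ are independent of $(\alpha,C,\chi)$.

Say that the selected constraint $C$ is *tested* if $\alpha=\alpha(C)$ and $\chi=0$. In this case, $\gamma=o_C$. Let $\pi_C$ be the probability that $C$ is selected and tested. This event occurs whenever, at each of the $2a+2$ hubs of items 1 and 2, one suitable spoke is the only low one. Hence, for large $N$,

$$\pi_C\ge N^{-(2a+2)}(1-1/N)^{O(\sqrt N)}\ge N^{-(2a+3)}.\tag{5}$$

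If no constraint is tested, then $|\gamma-o_C|\ge L+H+2$, by (3) and the choice of $Z$. On the other hand, $|o_C+\Phi_\alpha(x)-\rho|\le L+H$. The sign of $\gamma+\Phi_\alpha(x)-\rho$ then depends on neither $x$ nor $\rho$. These outcomes contribute an affine function of $x$, which is the same whether or not the vehicle looks.

If $C$ is tested, let $z=o_C+\Phi_C(x)$, an integer in $[1,L]$. Since $\rho$ is uniform,

$$E[\min\{0,z-\rho\}]=-\frac1L\Big(\frac18+\sum_{o=z+1}^L(o-z)\Big)=-\frac{(L-z+1/2)^2}{2L}.\tag{6}$$

Replacing $\rho$ by $\bar\rho$ merges the two values $o\pm1/4$ into $o$, for each bad $o$. The function $\min\{0,z-\rho\}$ is affine between these two values unless $o=z$. So the replacement increases (6) by $1/(8L)$ if $z$ is bad, and leaves it unchanged otherwise.

By (2), the expected benefit of looking is therefore

$$\frac1{8L}\sum_{C\text{ violated by }x}\pi_C.$$

This is zero if $x$ satisfies the system. Otherwise, by (5), it is at least $\varphi$, the cost of looking. Up to an additive constant, the optimal cost-to-go after the scan is thus

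$$U(x)-\varphi\cdot\mathbf 1[x\text{ satisfies the system}].\tag{7}$$

It remains to cancel the influence of $U$ on the scan. By (6), $U$ agrees on $(\Omega\cup\{0\})^N$ with a polynomial of degree at most two. The coefficient of $x_e^2$ is $-\mu_e$, where

$$\mu_e=\frac1{2L}\sum_C\pi_C\,(\text{coefficient of }x_e\text{ in }\Phi_C)^2.$$

The decision to see $X_e$ depends only on $x_1,\dots,x_{e-1}$. Hence, under every scanning policy, $E[x_e]=0$ and $E[x_ex_{e'}]=0$ for $e\ne e'$. It follows that

$$E[U(x)]=U(0)-\sigma^2\sum_e\mu_e\Pr(X_e\text{ is seen}).\tag{8}$$

For a dense memory, every probability in (8) is 1. For the selective memory, we set $f_e=\sigma^2\mu_e/\omega_{\rm scan}$. This definition is not circular, since $\pi_C$ and $\Phi_C$ depend on neither the fees nor $S$. The fees are admissible, because

$$\sigma^2\sum_e\mu_e=\frac1{2L}\sum_C\pi_CE[\Phi_C(X)^2]\le\frac{H^2}{2L}\le1.$$

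The expected weighted fees now cancel the sum in (8) exactly, for every adaptive scan. For each of the three memories, (7) and (8) give

$$C_{IT}=T_0-\varphi\cdot\max\Pr(x\text{ satisfies the system}),\tag{9}$$

where the maximum is over scanning policies. The number $T_0$ is the sum of $U(0)$, $\varphi$, and the weighted shortest lengths of the legs before $A_1$, less $\sigma^2\sum_e\mu_e$ if the memory is dense.

If the system is unsatisfiable, the maximum in (9) is zero. If $x^*\in\Sigma^N$ satisfies it, the maximum is at least $K^{-N}$. For a dense memory, this holds because $X=x^*$ with that probability. For the selective memory, the vehicle can choose to see exactly those $X_e$ for which $x^*_e\ne0$. Thus, the system is satisfiable if and only if

$$C_{IT}\le T_0-\varphi K^{-N}.$$

### 5.5. Proof of Theorem 2

Lemma 1 converts the last inequality into an instance of the recognition problem. Since the itinerary has constant length, it adds only $O(1)$ nodes and arcs. Every arc has at most $K$ cost values.

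There are $O(\sqrt N)$ uncertain arcs outside the memory. By enumerating their values, we compute the numbers $\pi_C$, the fees, and $T_0$ in time $2^{O(\sqrt N)}$. All numbers in the instance have length polynomial in $N$.

Outside the memory, there are $2\sqrt{\eta N}+O(1)$ nodes and $\eta N+O(\sqrt N)$ arcs. Consequently:

(a) with the selective memory, $u=N+O(\sqrt N)$;

(b) with either dense memory, $m\le(1+\eta)N+O(\sqrt N)$;

(c) with the directed dense memory, $n\le2(1+\sqrt\eta)\sqrt N+O(1)$;

(d) with the undirected dense memory, $n\le(1+\sqrt\eta)\sqrt{5N}+O(1)$.

In each case, the exponent in the corresponding part of the theorem is at most $(1+\sqrt\eta)^2N+O(\sqrt N)$. Let $Q=|\Sigma|$, which is $K+1$ in (a) and $K$ in the other parts. Choose $\eta$ so small that

$$(Q-\varepsilon)^{(1+\sqrt\eta)^2}<Q^{1-\eta}.$$

This choice does not depend on $a$. An algorithm with the stated running time would then decide $(Q,\eta,a)$-systems in time $O^*(Q^{(1-\eta)N})$ for every $a$, contradicting Lemma 2. ■

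**Remarks:**

1. Under SETH, the stochastic Canadian traveller problem with $u$ uncertain arcs cannot be solved in time $O^*((3-\varepsilon)^u)$. To see this, take $K=2$ in part (a). Replace each arc with values $c<c'$ by an arc of cost $c$ that is blocked with the probability of $c'$, in parallel with a deterministic two-arc path of total cost $c'$. Neither $u$ nor $C_{OPT}$ changes.

2. With a dense memory, all costs are polynomially bounded and have a polynomially bounded common denominator. Parts (b)–(d) therefore hold for integer costs bounded by a polynomial in $n$, whose degree depends on $K$ and $\varepsilon$.

3. Applied to sparse 3-CNF formulas with $\nu$ variables, the dense constructions have $O(\sqrt\nu)$ nodes. The weaker assumption that 3-SAT has no $2^{o(\nu)}$ algorithm thus already excludes time $O^*(2^{o(n^2)})$, even for $K=2$.

## 6. A COMPLEXITY RESULT FOR THE R-SSPPR

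For dependent costs, a much shorter argument suffices. Cygan et al. [3] proved that, under SETH, for every $0<\varepsilon<1$ there is a $k$ with the following property: the size of a minimum hitting set, for sets of size at most $k$ over $N$ elements, cannot be computed in time $O^*((2-\varepsilon)^N)$.

**Theorem 3.** *Assume SETH, and fix $0<\varepsilon<1$. The R-SSPPR cannot be solved in time $O^*((2-\varepsilon)^R)$, on directed networks or on undirected networks. This holds even for series-parallel networks with costs in $\{1,2\}$ and equally likely realizations.*

*Proof.* Let $S_1,\dots,S_M$ be subsets of $\{1,\dots,N\}$, and let $\tau$ be the size of a minimum hitting set. After removing forced elements, we may assume that each set has at least two elements.

Create nodes $s=v_0,\dots,v_M=t$. For each $e\in S_j$, add a path of three arcs from $v_{j-1}$ to $v_j$, called an *$e$-path*. There are $R=N+1$ equally likely realizations. In realization 0, every arc costs 1. In realization $e$, the middle arcs of the $e$-paths cost 2 and all other arcs cost 1. We show that $C_{OPT}=3M+\tau/R$.

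Given a minimum hitting set, follow paths that belong to its elements. If an arc of cost 2 is seen, cross it and avoid that element from then on. This policy has expected cost at most $3M+\tau/R$.

Conversely, fix a policy. Consider the elements $e$ for which it visits the interior of an $e$-path under realization 0. These elements form a hitting set. For each of them, the policy makes the same moves under realizations 0 and $e$ until the first such visit, so this visit also occurs under realization $e$. The complete walk then either crosses an arc of cost 2 or has more than $3M$ arcs. In both cases, it costs at least $3M+1$. Every walk from $s$ to $t$ costs at least $3M$, so the expected cost is at least $3M+\tau/R$. ■

## 7. CONCLUSIONS

Under SETH, both dynamic programs of [13] have the best possible base when their running times are measured by the amount of uncertainty, that is, by $R$ and $u$. Measured by the size of a dense network, the algorithm for independent costs can be improved, because at most $n^2/4$ of the observed arcs matter at any one time. For directed networks, the best running time is $K^{(c_K+o(1))n^2}$, where

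$$\frac14\le c_K\le\frac14+\frac1{\log_2K}.$$

Three gaps remain. We have not determined $c_K$ for any fixed $K$. For undirected networks and large $K$, we have only placed the corresponding constant between $1/5$ and $1/4$. For networks of bounded average degree, we have not determined the best base in terms of $m$.

All of our lower bounds concern exact solution. The gap used in (9) is exponentially small, so Theorem 2 does not limit the speed of approximation algorithms.

## REFERENCES

[1] G. W. Brier, Verification of forecasts expressed in terms of probability. *Monthly Weather Rev.* **78** (1950) 1–3.

[2] D. Coppersmith and M. Elkin, Sparse sourcewise and pairwise distance preservers. *SIAM J. Discrete Math.* **20** (2006) 463–501.

[3] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström, On problems as hard as CNF-SAT. *ACM Trans. Algorithms* **12**(3) (2016), Article 41.

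[4] P. Eyerich, T. Keller, and M. Helmert, High-quality policies for the Canadian traveler's problem. *Proc. AAAI* (2010).

[5] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner, Complexity of Canadian traveler problem variants. *Theor. Comput. Sci.* **487** (2013) 1–16.

[6] R. Impagliazzo and R. Paturi, On the complexity of k-SAT. *J. Comput. Syst. Sci.* **62** (2001) 367–375.

[7] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **63** (2001) 512–530.

[8] R. Kleinberg, B. Waggoner, and E. G. Weyl, Descending price optimally coordinates search. *Proc. ACM EC* (2016).

[9] Ł. Kowalik and A. Socała, Tight lower bounds for list edge coloring. *Proc. SWAT* (2018); arXiv:1804.02537.

[10] M. Lampis, Finer tight bounds for coloring on clique-width. *SIAM J. Discrete Math.* **34** (2020) 1538–1558.

[11] E. Nikolova and D. R. Karger, Route planning under uncertainty: The Canadian traveller problem. *Proc. AAAI* (2008) 969–974.

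[12] C. H. Papadimitriou and M. Yannakakis, Shortest paths without a map. *Theor. Comput. Sci.* **84** (1991) 127–150.

[13] G. H. Polychronopoulos and J. N. Tsitsiklis, Stochastic shortest path problems with recourse. *Networks* **27** (1996) 133–143.

[14] M. L. Weitzman, Optimal search for the best alternative. *Econometrica* **47** (1979) 641–654.
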